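\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{^{\intercal}}
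\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Nearly Lossless Layered Multirate Control of\\ Constrained Linear Systems with Few Resonances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a layered multirate architecture, a slow planner selects waypoints and a fast controller connects them in $N$ steps. The planner is cheap because it does not see the individual fast steps, and existing designs pay for this by excluding feasible maneuvers. We show that this loss can be made arbitrarily small with a planner whose size is logarithmic in $N$. Consider any linear system of order $n$ with bounded convex output and input constraints. Let $r$ be the number of its resonant modes, meaning the modes of the associated \emph{unconstrained} linear quadratic problem that are fast and lightly damped relative to a fixed threshold. We construct $O(n^3\eps^{-3}\log N)\cdot(2+r/\eps)^{O(r)}$ convex planning constraints that accept every feasible $N$-step transition. An affine tracking controller executes each accepted transition exactly and stays within $\eps$ of the constraint set at all $N$ steps, where $\eps$ is measured relative to the size of that set. The result needs no stability, controllability, or strict feasibility, and it involves no condition number. Conversely, we prove that polyhedral planners cannot avoid a superpolynomial dependence on $r$ in the worst case, even when they may lose a constant factor.
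\end{abstract}

\section{Introduction}\label{sec:intro}

Layered control separates decisions by time scale \cite{matni}. A planner acts once every $T_H$ seconds, and a tracking controller acts once every $T_L$ seconds. The physical constraints must hold at each of the $N=T_H/T_L$ fast steps between two decisions of the planner. If the planner models all these steps, the benefit of running it slowly disappears. If it replaces them by a few sufficient conditions, it may reject maneuvers that the system is able to perform.

Stamouli, Tsiamis, Morari, and Pappas \cite{source} derived sufficient conditions of this kind for linear systems, by propagating the lower-layer constraints to the planner through a simulation function. Their output constraints are guaranteed at the high-level steps. They ask how to cover all low-level steps, how to make the propagated constraints less conservative, and how the complexity of the higher layer trades off against the efficiency of planning. Behind these three directions lies one question: \emph{how large must a slow planner be if it is to lose almost nothing?}

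There are two general answers. Keeping every fast step gives a size linear in $N$. Approximating the set of feasible transitions as a generic convex body gives a size exponential in the system order $n$. In this paper, we obtain a size that is logarithmic in $N$, polynomial in $n$, and exponential only in the number $r$ of resonant modes. These modes are read off the closed loop of a linear quadratic regulator (LQR), so oscillations that the regulator damps do not count. Our contributions are as follows:
\begin{itemize}
\item For every linear system with bounded convex constraints, we construct a planner of this size and an affine tracking controller. Every feasible transition is accepted. Every accepted transition is executed with exact end states, with constraint violation at most $\eps$ at all low-level steps, and with at most $1+\eps$ times its planned quadratic cost (Theorem~\ref{thm:main}). Tightening the constraints by $\eps$ removes the violation.
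\item We show that the exponential factor can be dropped if a violation of order $\sqrt r$ is absorbed instead (Theorem~\ref{thm:poly}). For stabilizable and observable systems whose constraints contain the origin, we also approximate the maximal controlled invariant set, with $N$ replaced by a polynomial in $n$, $1/\eps$, and the slowest LQR time constant (Corollary~\ref{cor:inv}).
\item We prove that resonances are a real obstruction. For each fixed $\eps$, there are systems with $\log_2N\le n$ for which every polyhedral planner needs $2^{n^{\Omega(1)}}$ inequalities, even with auxiliary variables (Theorem~\ref{thm:lower}).
\end{itemize}

Our planner imposes the constraints only on weighted time averages, so a planned trajectory may violate the actual constraints by a large amount. The lower layer averages this trajectory over time shifts, which restores the constraints by convexity. The shifts have to shrink near the two ends, and therefore the averaged signal no longer obeys the dynamics. The main observation is that this defect can be removed using only minimum-cost motions of the unconstrained system. On each time window these motions form a space of dimension at most $2n$, whatever the constraints are. If the shifts nearly preserve them, the correction is uniformly small.

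Appendix~\ref{app:proofs} contains the proofs.
\medskip

\noindent\textbf{Related Work.} Layered designs based on simulation functions \cite{girard,source}, barrier functions \cite{rosolia}, and contracts \cite{mazo,takayama} certify that a plan can be executed. Recent extensions treat nonlinear \cite{niu} and partially observed stochastic systems \cite{stochastic}. We also require the converse property, that every feasible transition can be planned. Unlike \cite{girard,source}, we simplify the time axis and keep the full state.

In model predictive control, structured solvers take time linear in the horizon per iteration \cite{rao}. Move blocking \cite{cagienard}, basis functions \cite{muehlebach}, and held inputs \cite{schutz} reduce the problem by restricting the inputs. Implicit descriptions of controlled invariant sets are constructed in \cite{anevlavis}. The method closest to ours is the diffusing-horizon scheme of Shin and Zavala \cite{shin}, which coarsens the problem on an exponentially growing grid. It is justified by exponential decay of sensitivity (see also \cite{gruene}), whose constants depend on the problem data. For network flows, Fleischer and Skutella \cite{fleischer1} justify coarse grids by averaging over time, and Fleischer and Sethuraman \cite{fleischer2} use geometric grids. We borrow both ideas. The new ingredients are a correction that makes them valid for arbitrary linear dynamics with hard output constraints, and the treatment of resonances. For symmetric constraints, general results on convex bodies give a loss factor $\sqrt{2n}$ with one ellipsoid, or $1+\eps$ with a polytope of size exponential in $n$ \cite{barvinok}. In our bounds, $r$ takes the place of $n$.

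Several tools come from harmonic analysis. Averaging over window positions is related to the inequalities for shift-invariant spaces in \cite{borwein}, and filters that reproduce sums of exponentials appear in \cite{harchaoui}. Our weights are a variant of the Bochner--Fej\'er kernels \cite{besicovitch}. The lower bound is a reduction to a theorem of Kothari, Meka, and Raghavendra \cite{kmr}.
\medskip

\noindent\textbf{Notation.} We write $\norm{\cdot}$ for the Euclidean norm, $\norm{\cdot}_F$ for the Frobenius norm, and $\cB$ for the closed unit ball. Time intervals $[a,b)$ consist of integers, and $\one_I$ is the indicator of $I$. For a sequence $v$, we set $\norm{v}_2^2=\sum_t\norm{v_t}^2$. Its root mean square (RMS) on $I$ is $(|I|^{-1}\sum_{t\in I}\norm{v_t}^2)^{1/2}$. The letters $c,c_1,c_2$ and the symbol $O(\cdot)$ refer to absolute constants, and $c$ may change between occurrences.

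\section{Problem Formulation}\label{sec:problem}

Consider a lower-layer system sampled at frequency $1/T_L$:
\[
\Sigma_L:\quad x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t,
\]
where $x_t\in\R^n$, $u_t\in\R^m$, and $y_t\in\R^p$. A \emph{trajectory} on $[a,b)$ consists of states $x_a,\dots,x_b$ and inputs $u_a,\dots,u_{b-1}$ that obey the dynamics. Its \emph{signal} is the sequence $z_t=(y_t,u_t)\in\R^q$, $t\in[a,b)$, where $q=p+m$. The constraints are $z_t\in\cZ$, which includes the case $\cZ=\mathcal Y\times\mathcal U$ of separate output and input constraints.

\begin{assumption}\label{ass}
The set $\cZ$ is nonempty, closed, and convex, and $\cZ\subseteq z^\circ+\cB$ for a given $z^\circ\in\R^q$.
\end{assumption}

Any bounded set fits in a unit ball after the outputs and inputs are rescaled. We regard this scaling as part of $B$ and $C$, so all errors below are relative to the size of the constraint set. The \emph{cost} of a trajectory is $\sum_t\norm{z_t-z^\circ}^2$.

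Let $N=T_H/T_L\ge3$ be an integer. The transitions available in one high-level step are:
\[
\cR_N(\cZ)=\{(x_0,x_N):\text{some trajectory from $x_0$ to $x_N$ has }z_t\in\cZ\text{ for all }t\in[0,N)\}.
\]
A \emph{plan} is a vector containing an initial state, a final state, and auxiliary variables. It is \emph{feasible} if it satisfies the planning constraints. Any planner may be used to choose among feasible plans.

\begin{problem}[Nearly Lossless Layered Multirate Control]\label{problem}
Given $\eps\in(0,1]$, design a small set of convex planning constraints and an affine map from plans to input sequences such that:
\begin{enumerate}[label=\roman*)]
\item every pair in $\cR_N(\cZ)$ is the pair of end states of a feasible plan;
\item the inputs assigned to a feasible plan steer $\Sigma_L$ between its end states, with $z_t\in\cZ+\eps\cB$ for all $t\in[0,N)$.
\end{enumerate}
\end{problem}

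If $\cP(\cZ)$ denotes the set of pairs of end states of feasible plans, these requirements give:
\begin{equation}\label{eq:sandwich}
\cR_N(\cZ)\subseteq\cP(\cZ)\subseteq\cR_N(\cZ+\eps\cB).
\end{equation}
To satisfy the constraints exactly, we apply the design to the tightened set $\{z:z+\eps\cB\subseteq\cZ\}$, provided it is nonempty. The planner then retains every maneuver that has margin $\eps$.

The size of our solution depends on the following notion. Let $G(\lambda)=C(\lambda I-A)^{-1}B$ and:
\[
M_1=\begin{bmatrix}I&BB\tr\\0&A\tr\end{bmatrix},\qquad
M_0=\begin{bmatrix}A&0\\-C\tr C&I\end{bmatrix}.
\]
Taking a Schur complement gives:
\begin{equation}\label{eq:char}
\det(\lambda M_1-M_0)=\det(\lambda I-A)\,\det(\lambda A\tr-I)\,\det\big(I+G(1/\lambda)\tr G(\lambda)\big).
\end{equation}
The last factor is at least one wherever it is defined on the unit circle. Hence \eqref{eq:char} is a nonzero polynomial of degree at most $2n$.

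\begin{definition}[Resonant Modes]\label{def:modes}
The modes of $\Sigma_L$ are the nonzero roots of \eqref{eq:char}, counted with multiplicity. Fix a threshold $Q\ge1$. A mode $\rho e^{\ii\omega}$, with $\rho>0$ and $\omega\in(-\pi,\pi]$, is resonant if:
\[
|\omega|>Q\max\{|\ln\rho|,\,1/N\}.
\]
We denote the number of resonant modes by $r$ and their frequencies by $\omega_1,\dots,\omega_r$.
\end{definition}

For a stabilizable and detectable system, the modes are the nonzero closed-loop poles of the LQR with stage cost $\norm{y}^2+\norm{u}^2$, together with their reciprocals \cite{pencil}. A resonant mode has damping ratio below about $1/Q$ and turns by more than $Q$ radians in one high-level step. A positive real mode is never resonant, however fast or slow it is.

\begin{remark}\label{rem:diffusion}
If $A=A\tr\succeq0$ and $C$ is a positive multiple of $B\tr$, as in diffusion models with collocated inputs and outputs, then $r=0$ for all $n$ and $N$. Indeed, a mode $\lambda$ that is not positive real would give $u\ne0$ with $y=G(\lambda)u$ and $u=-G(1/\lambda)y$. Then $u^*G(\lambda)u+y^*G(1/\bar\lambda)y=0$. The imaginary parts of these terms (their real parts, if $\lambda<0$) have the same sign, and the first vanishes only if $Bu=0$. This forces $y=0$ and $u=0$.
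\end{remark}

Section~\ref{sec:tracking} develops the tracking controller, and Section~\ref{sec:propagation} develops the planning constraints.

\section{Tracking Averaged References with Guaranteed Precision}\label{sec:tracking}

In this section, we start from an arbitrary \emph{nominal} trajectory on $[0,N)$ with signal $z$. We average $z$ over time shifts to form a reference, and we track the reference while preserving both end states.

\subsection{A Tracking Controller based on Minimum-Cost Motions}

Equip the sequences on $[0,\ell)$ with the inner product $\ell^{-1}\sum_tz_t\tr z'_t$. Within the space of signals of trajectories on $[0,\ell)$, let $\cE_\ell$ be the orthogonal complement of the signals of trajectories with $x_0=x_\ell=0$. Its elements minimize $\norm{z}_2$ for given end states, and $\dim\cE_\ell\le2n$. Let the columns of $E_\ell(t)$ be the values at time $t$ of an orthonormal basis of $\cE_\ell$, with $E_\ell(t)=0$ outside $[0,\ell)$. Thus:
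\begin{equation}\label{eq:trace}
\frac1\ell\sum_t\norm{E_\ell(t)}_F^2\le2n.
\end{equation}
We measure the effect of a shift $h$ on these motions by:
\[
\Delta_\ell(h)=\frac1\ell\sum_{t\in\mathbb Z}\norm{E_\ell(t+h)-E_\ell(t)}_F.
\]

Let $d(t)=\min\{t,N-1-t\}$ be the distance to the ends. A \emph{scale} is a number $\ell\in\{1,2,4,\dots\}$ with $\ell\le N/3$. For $\cA_\ell=\{a\in\mathbb Z:\ell\le a\le N-2\ell\}$, define:
\begin{equation}\label{eq:partition}
\phi_\ell(a)=\one_{\cA_\ell}(a)-\tfrac12\one_{\cA_{2\ell}}(a)-\tfrac12\one_{\cA_{2\ell}}(a-\ell),\qquad
\chi_\ell=\frac1\ell\sum_a\phi_\ell(a)\one_{[a,a+\ell)}.
\end{equation}
The functions $\chi_\ell$ are nonnegative, vanish unless $\ell\le d(t)<4\ell$, and sum to one for $0<t<N-1$ (see Appendix~\ref{app:tracking}). We also use the larger sets $\cD_\ell=\{t:\ell/2\le d(t)\le5\ell\}$.

Fix $\tau\in(0,1/2]$. For each scale, let $\nu_\ell$ be a probability distribution on the integers $|h|\le\tau\ell$. The \emph{reference} equals $z$ at $t=0$ and $t=N-1$, and elsewhere it is:
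\begin{equation}\label{eq:reference}
\bar z_t=\sum_\ell\chi_\ell(t)\,\bar z^\ell_t,\qquad\text{where}\quad\bar z^\ell_t=\sum_h\nu_\ell(h)\,z_{t+h}\quad\text{for }d(t)\ge\ell.
\end{equation}
The tracking controller applies the input part of the signal $\hat z=(\hat y,\hat u)$ given by:
\begin{equation}\label{eq:controller}
\hat z_t=\bar z_t-\sum_\ell e^\ell_t,\qquad
e^\ell_t=\frac1{\ell^2}\sum_{a,t'}\phi_\ell(a)\,E_\ell(t-a)E_\ell(t'-a)\tr\big(\bar z^\ell_{t'}-z_{t'}\big).
\end{equation}
The map $z\mapsto\hat z$ is linear and does not depend on $\cZ$.

\begin{lemma}[Tracking Precision]\label{lem:tracking}
Let $z$ be the signal of a trajectory from $x_0$ to $x_N$, and set:
\begin{equation}\label{eq:eta}
\eta=\sqrt{12n\tau}+\max_\ell\sum_h\nu_\ell(h)\Delta_\ell(h).
\end{equation}
Then $\hat z$ is also the signal of a trajectory from $x_0$ to $x_N$, and:
\begin{equation}\label{eq:costbound}
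\norm{\hat z-z^\circ}_2\le(1+2\tau+7\eta)\norm{z-z^\circ}_2.
\end{equation}
Suppose in addition that, for every scale $\ell$, the RMS of $z-z^\circ$ is at most $3$ on every interval of length $\ell$ contained in $\cD_\ell$. Then $\norm{\hat z_t-\bar z_t}\le6\eta$ for all $t\in[0,N)$.
\end{lemma}

\subsection{Bounding the Precision through the Resonant Modes}

For a given system, $\eta$ can be evaluated offline. The next lemma bounds it for all systems at once. It shows that a shift has little effect if it is short relative to the window and nearly preserves the phase of each resonant mode.

\begin{lemma}[Almost Periodicity of Minimum-Cost Motions]\label{lem:periodic}
For $1\le\ell\le N$ and $h\in\mathbb Z$:
\[
\Delta_\ell(h)\le c\sqrt{\frac{n^3Q|h|}{\ell}}+c\sqrt r\,\vartheta(h),\qquad
\vartheta(h)=\min\Big\{2,\ \sum_{j=1}^r|e^{\ii h\omega_j}-1|\Big\}.
\]
\end{lemma}

The bound does not involve the eigenvectors of $A$, the separation of the modes, or any Gramian. This is why no condition number enters our results.

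\section{Constraint Propagation by Weighted Averages}\label{sec:propagation}

We now choose the distributions $\nu_\ell$ and a small set of constraints that keep the reference close to $\cZ$. Fix an integer $M\ge0$. Let $\cG$ consist of the $\Gamma=(2M+1)^r$ points of $[0,2\pi)^r$ whose coordinates are multiples of $2\pi/(2M+1)$. For $g\in\cG$, define:
\[
w_g(t)=\prod_{j=1}^r\cos^{2M}\Big(\frac{t\omega_j-g_j}2\Big),\qquad K(h)=\frac1\Gamma\sum_{g\in\cG}w_g(0)w_g(h).
\]
The weight $w_g$ selects the times at which the resonant phases are close to $g$. If $r=0$ or $M=0$, there is a single weight, equal to one. With $H=\lceil\tau\ell\rceil$, we take:
\begin{equation}\label{eq:nu}
\nu_\ell(h)=\frac{T_H(h)K(h)}{m_\ell},\qquad T_H(h)=\max\Big\{0,1-\frac{|h|}H\Big\},\qquad m_\ell=\sum_hT_H(h)K(h).
\end{equation}
From here on, $T_H(\cdot)$ denotes this triangular window. It vanishes unless $|h|\le H-1<\tau\ell$, as Section~\ref{sec:tracking} requires.

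\begin{lemma}\label{lem:kernel}
We have $0\le K\le1$ and $K(t'-t)=\Gamma^{-1}\sum_gw_g(t)w_g(t')$ for all $t,t'$. Moreover, $m_\ell\ge H/\Gamma^2$, and for each $j$:
\[
\sum_h\nu_\ell(h)\,|e^{\ii h\omega_j}-1|\le\frac2{\sqrt{M+1}}.
\]
\end{lemma}

Next, fix $\mu\in(0,\tau/10]$ and partition $[0,N)$ into blocks $I_b=[t_b,t_{b+1})$, $b=0,\dots,s-1$, with:
\begin{equation}\label{eq:grid}
|I_b|-1\le\mu\,d(t)\quad\text{for all }t\in I_b.
\end{equation}
The rule $t_{b+1}=t_b+1+\lfloor\mu t_b\rfloor$, cut off at the midpoint and repeated from the other end, achieves this with $s=O(\mu^{-1}\log N)$.

A plan consists of states $\bar x_0,\dots,\bar x_s\in\R^n$ and vectors $\zeta_{b,g}\in\R^q$. Let $J_b$ be the minimum cost of a trajectory on $I_b$ from $\bar x_b$ to $\bar x_{b+1}$ that satisfies:
\[
\sum_{t\in I_b}w_g(t)z_t=\zeta_{b,g}\quad\text{for all }g\in\cG.
\]
This minimization has no inequality constraints. As a function of the plan, $J_b$ is a convex quadratic on a subspace and $+\infty$ elsewhere. With $W_{b,g}=\sum_{t\in I_b}w_g(t)$, the planning constraints are:
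\begin{align}
\zeta_{b,g}&\in W_{b,g}\,\cZ&&\text{for all }b,g,\label{eq:plan1}\\
J_b&\le|I_b|&&\text{for all }b.\label{eq:plan2}
\end{align}
The \emph{planned cost} is $\sum_bJ_b$. The minimizer on each block is unique, since the cost is strictly convex in the inputs, and it is affine in the plan. Joining these minimizers gives the nominal trajectory, which runs from $\bar x_0$ to $\bar x_s$.

\begin{proposition}[Constraint Propagation]\label{prop}
Let Assumption~\ref{ass} hold. Consider a plan that satisfies \eqref{eq:plan1} and $J_b\le4|I_b|$ for all $b$. Then its nominal signal satisfies the RMS condition of Lemma~\ref{lem:tracking}, and its reference satisfies:
\[
\bar z_t\in\cZ+\frac{40\mu\Gamma^2}\tau\,\cB\quad\text{for all }t\in[0,N).
\]
\end{proposition}

The factor $4$ leaves room to relax \eqref{eq:plan2}, which we use in Remark~\ref{rem:lp}.

\section{Nearly Lossless Layered Multirate Control}\label{sec:main}

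Algorithm~\ref{alg} combines the two layers. For a sufficiently large absolute constant $c_2$, we select:
\begin{equation}\label{eq:parameters}
\tau=\frac{\eps^2}{c_2n^3Q},\qquad M=\Big\lceil\frac{c_2r^3}{\eps^2}\Big\rceil,\qquad\mu=\frac{\eps\tau}{80\Gamma^2}.
\end{equation}

\begin{algorithm}[ht]
\caption{Nearly Lossless Layered Multirate Control}\label{alg}
\begin{algorithmic}[1]
\For{each high-level step}
\State The planner selects a plan that satisfies \eqref{eq:plan1}--\eqref{eq:plan2}, with $\bar x_0$ equal to the current state
\State The lower layer computes the nominal signal $z$, and then $\hat z$ from \eqref{eq:reference}--\eqref{eq:controller}
\For{$t=0,\dots,N-1$}
\State Apply $\hat u_t$ to $\Sigma_L$
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Nearly Lossless Layered Multirate Control]\label{thm:main}
Consider any system $\Sigma_L$ under Assumption~\ref{ass}. Let $\eps\in(0,1]$ and $Q\ge1$, and let $r$ be the number of resonant modes. With the parameters \eqref{eq:parameters}:
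\begin{enumerate}[label=\roman*)]
\item Every trajectory on $[0,N)$ whose signal lies in $\cZ$ gives a feasible plan with the same end states. The planned cost is at most the cost of the trajectory.
\item For every feasible plan, the inputs $\hat u_t$ steer $\Sigma_L$ from $\bar x_0$ to $\bar x_s$ with $(y_t,u_t)\in\cZ+\eps\cB$ for all $t\in[0,N)$. They are affine in the plan, and the resulting cost is at most $1+\eps$ times the planned cost.
\item The number of constraints \eqref{eq:plan1}--\eqref{eq:plan2} is at most:
\begin{equation}\label{eq:size}
S=c\,n^3Q\,\eps^{-3}\,(2+r/\eps)^{cr}\log N,
\end{equation}
and a plan has $O((n+q)S)$ entries. Given the resonant frequencies, the constraints can be constructed with a number of exact real operations polynomial in $q$ and $S$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main} solves Problem~\ref{problem}. Since end states are reached exactly, no error accumulates over successive high-level steps. The theorem also applies to constrained linear quadratic control with horizon $N$. Minimizing the planned cost, under any conditions on the end states, gives at most $1+\eps$ times the optimal cost with constraint violation at most $\eps$.

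\begin{remark}\label{rem:lp}
If $\cZ$ is a polytope, the planning constraints can be made linear. Each constraint \eqref{eq:plan2} consists of linear equations and a bound on the norm of an affine function with at most $2n+q\Gamma+1$ components. By \cite{bental}, a set between the unit ball of $\R^k$ and its double can be described by $O(k)$ linear inequalities with auxiliary variables. Using this set still ensures $J_b\le4|I_b|$, which is all that the proof of ii) needs.
\end{remark}

\begin{remark}
Harmonics need not be counted separately. Suppose each $\omega_j$ is an integer combination of $r_0$ base frequencies, with coefficients whose absolute values sum to at most $\kappa\ge1$. Build the weights from the base frequencies. By the triangle inequality, the last bound of Lemma~\ref{lem:kernel} then holds for $\omega_j$ with an extra factor $\kappa$. Taking $M=\lceil c_2\kappa^2r^3/\eps^2\rceil$ replaces the exponential factor in \eqref{eq:size} by $(2+\kappa r/\eps)^{cr_0}$.
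\end{remark}

If there are many resonances, the planner can ignore their phases and use plain block averages.

\begin{theorem}[Planning without Phases]\label{thm:poly}
In the setting of Theorem~\ref{thm:main}, take $M=0$, with $\tau$ and $\mu$ as in \eqref{eq:parameters}. Then there are $O(n^3Q\eps^{-3}\log N)$ planning constraints, and:
\[
\cR_N(\cZ)\subseteq\cP(\cZ)\subseteq\cR_N\big(\cZ+(\eps+c\sqrt r)\cB\big).
\]
In particular, if $\delta\cB\subseteq\cZ$ for some $\delta>0$, then $\cP(\cZ)\subseteq\big(1+(\eps+c\sqrt r)/\delta\big)\cR_N(\cZ)$.
\end{theorem}

Because the horizon enters only through its logarithm, we can also treat constraints that must hold forever. Let $\cV(\cZ)$ be the set of initial states of infinite trajectories whose signals lie in $\cZ$. This is the maximal controlled invariant set.

\begin{corollary}[Maximal Controlled Invariant Set]\label{cor:inv}
Let Assumption~\ref{ass} hold with $z^\circ=0\in\cZ$, and let $\eps\in(0,1]$. Suppose that $\Sigma_L$ is stabilizable and observable, and that its LQR poles have modulus at most $1-1/\Theta$, where $\Theta\ge1$. Then there is a set $\bar{\mathcal X}$ with:
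\[
\cV(\cZ)\subseteq\bar{\mathcal X}\subseteq\cV(\cZ+3\eps\cB).
\]
It is described by one quadratic inequality and the planning constraints of Theorem~\ref{thm:main} for the set $(\cZ+\eps\cB)/2$, at a horizon with $\log N=O(\log(2n\Theta/\eps))$.
\end{corollary}

We do not claim that $\bar{\mathcal X}$ is itself invariant.

\section{Case Study: A Bank of Lightly Damped Oscillators}\label{sec:case}

We now show that the resonances cannot be removed from \eqref{eq:size}. For an integer $k\ge5$, let:
\[
R=k^2,\qquad N=R^k,\qquad\rho=2^{-1/N},\qquad\theta_j=2\pi/R^j\quad(j=1,\dots,k).
\]
Let $A$ be a real matrix whose eigenvalues are the $n=8\binom k3$ distinct numbers $\rho e^{\ii(\pm\theta_{j_1}\pm\theta_{j_2}\pm\theta_{j_3})}$ with $j_1<j_2<j_3$. Note that $\log_2N\le n$. Choose a row $C$ and a column $B$ that make the system observable and controllable. Given $\eps>0$, scale $B$ so that:
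\begin{equation}\label{eq:weak}
(1+2\eps)\sum_{t\ge0}|CA^tB|\le1.
\end{equation}
Finally, let $\cZ=[-1/2,1/2]^2$. The actuator is weak, so the planner must decide whether the oscillations ever add up to a large output during the high-level step.

The \emph{extension complexity} of a polyhedron is the least number of linear inequalities that describe it when auxiliary variables and linear equations are free.

\begin{theorem}[Resonances Obstruct Small Polyhedral Planners]\label{thm:lower}
For every $\eps>0$, there is $\delta>0$ such that the following holds for infinitely many $k$. For the system above, every polyhedron $\cP$ with $\cR_N(\cZ)\subseteq\cP\subseteq\cR_N(\cZ+\eps\cB)$ has extension complexity at least $2^{n^\delta}$.
\end{theorem}

Here $\eps$ may be an arbitrarily large constant, and there is no restriction on the tracking controller. Since $r\le2n$, Remark~\ref{rem:lp} shows that the exponential factor in \eqref{eq:size} cannot be replaced by a polynomial in $r$. Since $r=0$ when $Q=\pi N$, the factor $Q$ cannot be replaced by a power of $\log Q$ either.

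\section{Discussion and Future Work}

For linear systems with bounded convex constraints, a slow planner can retain almost all of the capability of the system. Stiffness, instability, and weak controllability do not enter our bound except through the lightly damped oscillations that remain under LQR feedback. This gives a quantitative reason for the common practice of damping oscillations in the fast layer.

Our constants are large, and we have not tested the design numerically. In applications, one could choose a coarser grid and certify it with Lemma~\ref{lem:tracking} and Proposition~\ref{prop}. We assume an exact model without disturbances, and we count real operations rather than bit operations. The worst-case dependence on $r$ for fixed $\eps$ lies between $2^{r^\delta}$ and $2^{O(r\log r)}$ for polyhedral planners, and closing this gap is open. It would also be useful to combine the present reduction in time with the reduction in state dimension studied in \cite{source}.

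\appendix
\bigskip
\noindent\textbf{\Large Appendix}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:tracking}}\label{app:tracking}

\emph{The functions $\chi_\ell$.} Both $\cA_{2\ell}$ and $\cA_{2\ell}+\ell$ lie in $\cA_\ell$, so $0\le\phi_\ell\le1$. Set $\psi_\ell=\ell^{-1}\sum_{a\in\cA_\ell}\one_{[a,a+\ell)}$. This function equals zero if $d(t)<\ell$ and one if $d(t)\ge2\ell-1$. Splitting each window of length $2\ell$ into halves gives $\chi_\ell=\psi_\ell-\psi_{2\ell}$. Hence $\sum_\ell\chi_\ell=\psi_1=\one_{[1,N-1)}$, and $\chi_\ell$ is supported in $\{t:\ell\le d(t)<4\ell\}$.

Every window $[a,a+\ell)$ with $\phi_\ell(a)>0$ lies in the support of $\chi_\ell$, and so does the support of $e^\ell$. This support has at most $6\ell$ points, and its shifts by at most $\tau\ell$ lie in $\cD_\ell$. Each time belongs to at most two of the supports and to at most four of the sets $\cD_\ell$.

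\emph{End states.} Fix a window $[a,a+\ell)$ with $\phi_\ell(a)>0$. By linearity and time invariance, the restriction of $\bar z^\ell-z$ to this window is the signal of a trajectory. Subtract its orthogonal projection onto the translate of $\cE_\ell$, which is:
\[
t\mapsto\frac1\ell\,E_\ell(t-a)\sum_{t'}E_\ell(t'-a)\tr(\bar z^\ell_{t'}-z_{t'}).
\]
The remainder $f^{\ell,a}$ is the signal of a trajectory whose two end states are zero. Extended by zero, it is the signal of such a trajectory on $[0,N)$. By \eqref{eq:partition}--\eqref{eq:controller}:
\[
\hat z=z+\sum_\ell\frac1\ell\sum_a\phi_\ell(a)f^{\ell,a}.
\]
Therefore $\hat z$ is the signal of a trajectory from $x_0$ to $x_N$.

\emph{Pointwise error.} Put $v=z-z^\circ$, fix $\ell$, and let $\gamma_a=\ell^{-1}\sum_{t'}E_\ell(t'-a)\tr v_{t'}$. By Bessel's inequality, $\norm{\gamma_a}$ is at most the RMS of $v$ on $[a,a+\ell)$. Since $\bar z^\ell_{t'}-z_{t'}=\sum_h\nu_\ell(h)(v_{t'+h}-v_{t'})$, a change of summation index gives:
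\begin{align*}
e^\ell_t&=\sum_h\nu_\ell(h)\,\frac1\ell\sum_a\phi_\ell(a)E_\ell(t-a)(\gamma_{a+h}-\gamma_a)\\
&=\sum_h\nu_\ell(h)\,\frac1\ell\sum_a\big[\phi_\ell(a-h)E_\ell(t-a+h)-\phi_\ell(a)E_\ell(t-a)\big]\gamma_a.
\end{align*}
The shift has moved from the unknown signal to the matrices $E_\ell$. The bracket vanishes unless $[a,a+\ell)\subseteq\cD_\ell$, and its norm is at most:
\[
\norm{E_\ell(t-a+h)-E_\ell(t-a)}_F+|\phi_\ell(a-h)-\phi_\ell(a)|\,\norm{E_\ell(t-a)}_F.
\]
The function $\phi_\ell$ combines three indicators of intervals, so the second term is nonzero for at most $6|h|$ values of $a$. By \eqref{eq:trace} and the Cauchy--Schwarz inequality, its sum over $a$, divided by $\ell$, is at most $\sqrt{12n|h|/\ell}\le\sqrt{12n\tau}$. Thus:
\begin{equation}\label{eq:local}
\norm{e^\ell_t}\le\eta\max\{\norm{\gamma_a}:[a,a+\ell)\subseteq\cD_\ell\}.
\end{equation}
Under the RMS condition this is at most $3\eta$. At most two scales contribute at any time, so $\norm{\hat z_t-\bar z_t}\le6\eta$.

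\emph{Cost.} Without the RMS condition, \eqref{eq:local} still gives $\norm{e^\ell_t}^2\le\eta^2\ell^{-1}\sum_{t'\in\cD_\ell}\norm{v_{t'}}^2$. The support and overlap bounds yield:
\[
\Big\lVert\sum_\ell e^\ell\Big\rVert_2^2\le2\sum_\ell\norm{e^\ell}_2^2\le12\eta^2\sum_\ell\sum_{t\in\cD_\ell}\norm{v_t}^2\le48\eta^2\norm v_2^2.
\]
Each vector $\bar z_t-z^\circ$ is a convex combination of the $v_{t'}$. The total weight that $v_{t'}$ receives over all $t$ is:
\[
1+\sum_\ell\sum_h\nu_\ell(h)\big(\chi_\ell(t'-h)-\chi_\ell(t')\big).
\]
By \eqref{eq:partition}, $\chi_\ell$ changes by at most $1/\ell$ per step. Each difference above is therefore at most $\tau$, and it vanishes unless $t'\in\cD_\ell$. The total weight is at most $1+4\tau$, and Jensen's inequality gives $\norm{\bar z-z^\circ}_2^2\le(1+4\tau)\norm v_2^2$. The triangle inequality now proves \eqref{eq:costbound}. \qed

\subsection{Proof of Lemma~\ref{lem:periodic}}

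We may assume $h\ne0$.

\emph{The form of minimum-cost motions.} An element of $\cE_\ell$ is the signal of a trajectory that minimizes $\norm z_2^2$ under linear equality constraints. Hence there are Lagrange multipliers $\pi_t$ such that $u_t=-B\tr\pi_{t+1}$ and:
\[
M_1\begin{bmatrix}x_{t+1}\\\pi_{t+1}\end{bmatrix}=M_0\begin{bmatrix}x_t\\\pi_t\end{bmatrix},\qquad0\le t<\ell,
\]
where the equation at $t=0$ defines $\pi_0$. The pencil is regular by \eqref{eq:char}. Its Weierstrass form \cite[Ch.~XII]{gantmacher} shows that, in suitable complex coordinates, the solutions are $(F^t\alpha,U^{\ell-t}\alpha')$. Here $U$ is nilpotent, the eigenvalues of $F$ are the roots of \eqref{eq:char} with multiplicity, and $(\alpha,\alpha')\in\mathbb C^{2n}$.

The nilpotent parts vanish after $2n$ steps. Thus every $e$ in the complexification of $\cE_\ell$ satisfies:
\begin{equation}\label{eq:modal}
e_t=L\tilde F^t\tilde\alpha,\qquad2n\le t<\ell-2n,
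\end{equation}
for some $L$ and $\tilde\alpha$, where $\tilde F$ is invertible and its multiset $\Lambda$ of eigenvalues consists of the modes. Removing the components along the resonant generalized eigenspaces imposes $r$ linear conditions. On a subspace of codimension at most $r$, we can therefore take $\Lambda$ to consist of the nonresonant modes only. Multiplying $E_\ell$ on the right by a unitary matrix does not change $\Delta_\ell$. We may thus assume that all but at most $r$ of its columns lie in this subspace.

\emph{A filter that reproduces the shift.} Let $k\ge\max\{2,|h|\}$ be an integer such that $\mathcal T_k=[5nk,\ell-5nk)$ is nonempty. In particular, $k\le N$. Consider the Laurent polynomial:
\[
\Phi_k(\xi)=\frac1{k^2}\sum_{i,j=0}^{k-1}\xi^{i-j}.
\]
For $|\theta|\le\pi$, we have $\Phi_k(e^{\ii\theta})=\big(\sin(k\theta/2)/(k\sin(\theta/2))\big)^2$. This lies in $[0,1]$ and satisfies $|\theta|\Phi_k(e^{\ii\theta})\le\pi/k$. For $\rho>0$, the inequality $\cosh x\ge1+x^2/2$ gives:
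\begin{equation}\label{eq:fejer}
\Phi_k(\rho)\ge1+\frac{k^2-1}{12}\ln^2\rho\ge1+\frac{k^2}{16}\ln^2\rho\ge\max\Big\{1,\frac k2|\ln\rho|\Big\}.
\end{equation}
For a mode $\lambda=\rho e^{\ii\omega}$, set $f_\lambda(\xi)=\Phi_k(e^{-\ii\omega}\xi)/\Phi_k(\rho)$. Then $f_\lambda(\lambda)=1$, and $0\le f_\lambda\le1$ on the unit circle. Define:
\[
\beta(\xi)=\prod_{\lambda\in\Lambda}(1-f_\lambda(\xi)),\qquad\Psi(\xi)=(\xi^h-1)(1-\beta(\xi))=\sum_{|j|\le3nk}\Psi_j\xi^j.
\]
The characteristic polynomial of $\tilde F$ divides $\beta$, so $\beta(\tilde F)=0$ and $\Psi(\tilde F)=\tilde F^h-I$. By \eqref{eq:modal}, $e_{t+h}-e_t=\sum_j\Psi_je_{t+j}$ for $t\in\mathcal T_k$. For a column $e$ of $E_\ell$, Parseval's identity gives:
\begin{equation}\label{eq:parseval}
\Big(\frac1\ell\sum_{t\in\mathcal T_k}\norm{e_{t+h}-e_t}^2\Big)^{1/2}\le\max_{|\xi|=1}|\Psi(\xi)|\le\sum_{\lambda\in\Lambda}\max_{|\xi|=1}|\xi^h-1|f_\lambda(\xi),
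\end{equation}
where we used $0\le1-\beta\le\sum_\lambda f_\lambda$ on the circle.

Writing $\xi=e^{\ii(\omega+\theta)}$, we bound the term of $\lambda$ in \eqref{eq:parseval} by $|e^{\ii h\omega}-1|/\Phi_k(\rho)+\pi|h|/k$. For a nonresonant mode, \eqref{eq:fejer} and $k\le N$ give $|\omega|/\Phi_k(\rho)\le2Q/k$, so its term is at most $6Q|h|/k$. The term of a resonant mode is at most $6Q|h|/k+|e^{\ii h\omega}-1|$. The left side of \eqref{eq:parseval} is also at most $2$. It is therefore at most $12nQ|h|/k+\vartheta(h)$ for every column, and at most $12nQ|h|/k$ for all but $r$ columns. Summing squares, we obtain:
\begin{equation}\label{eq:interior}
\Big(\frac1\ell\sum_{t\in\mathcal T_k}\norm{E_\ell(t+h)-E_\ell(t)}_F^2\Big)^{1/2}\le\frac{17n^{3/2}Q|h|}k+\sqrt r\,\vartheta(h).
\end{equation}

\emph{Summation over the window.} Let $k_j=2^j\lceil2nQ|h|\rceil$ for $j\ge0$. Outside $\mathcal T_{k_0}$, at most $11nk_0$ times contribute to $\Delta_\ell(h)$. By \eqref{eq:trace} and the Cauchy--Schwarz inequality, they contribute at most $2\sqrt{2n}\sqrt{11nk_0/\ell}$. The set $\mathcal T_{k_j}\setminus\mathcal T_{k_{j+1}}$ has at most $10nk_j$ points and is empty unless $10nk_j<\ell$. By \eqref{eq:interior}, these sets contribute at most:
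\[
\sum_{j:\,10nk_j<\ell}\sqrt{\frac{10nk_j}\ell}\,\Big(9\sqrt n\,2^{-j}+\sqrt r\,\vartheta(h)\Big)\le c\,n\sqrt{\frac{k_0}\ell}+4\sqrt r\,\vartheta(h).
\]
Since $k_0\le3nQ|h|$, the lemma follows. \qed

\subsection{Proof of Lemma~\ref{lem:kernel}}

The bounds $0\le K\le1$ follow from $0\le w_g\le1$. Expand:
\[
\cos^{2M}(\theta/2)=\sum_{|k|\le M}v_ke^{\ii k\theta},\qquad v_k=4^{-M}\binom{2M}{M+k},
\]
and set $v_k=0$ for $|k|>M$. Averaging over $2M+1$ equally spaced angles annihilates every nonzero frequency of modulus at most $2M$. Hence, with $a_{\mathbf k}=\prod_jv_{k_j}^2$ and $\boldsymbol\omega=(\omega_1,\dots,\omega_r)$:
\[
\frac1\Gamma\sum_gw_g(t)w_g(t')=\sum_{\mathbf k\in\mathbb Z^r}a_{\mathbf k}\,e^{\ii(t'-t)\mathbf k\cdot\boldsymbol\omega}=K(t'-t).
\]
The transform $\hat T(\theta)=\sum_hT_H(h)e^{\ii h\theta}=H^{-1}\big|\sum_{j=0}^{H-1}e^{\ii j\theta}\big|^2$ is nonnegative. The $v_k$ sum to one and $v_0$ is the largest, so $v_0\ge1/(2M+1)$. Therefore:
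\[
m_\ell=\sum_{\mathbf k}a_{\mathbf k}\hat T(\mathbf k\cdot\boldsymbol\omega)\ge a_{\mathbf 0}H\ge H/\Gamma^2.
\]
For $|k|\le M$, convexity of $x\mapsto1/x$ gives:
\[
\frac{v_{k+1}+v_{k-1}}{2v_k}=\frac12\Big(\frac{2M+1}{M+1+k}+\frac{2M+1}{M+1-k}\Big)-1\ge\frac M{M+1}.
\]
It follows that $(v_{k+1}^2+v_{k-1}^2)/2\ge(M/(M+1))^2v_k^2$ for all integers $k$. With $\mathbf e_j$ the $j$-th unit vector:
\[
\sum_hT_H(h)K(h)\cos(h\omega_j)=\sum_{\mathbf k}\frac{a_{\mathbf k+\mathbf e_j}+a_{\mathbf k-\mathbf e_j}}2\,\hat T(\mathbf k\cdot\boldsymbol\omega)\ge\Big(\frac M{M+1}\Big)^2m_\ell.
\]
The mean of $|e^{\ii h\omega_j}-1|^2=2-2\cos(h\omega_j)$ under $\nu_\ell$ is thus at most $4/(M+1)$. The Cauchy--Schwarz inequality gives the last claim. \qed

\subsection{Proof of Proposition~\ref{prop}}

Let $I\subseteq\cD_\ell$ be an interval with $|I|\ge\tau\ell$. By \eqref{eq:grid}, every block that meets $I$ has $|I_b|-1\le5\mu\ell$. These blocks cover at most $|I|+10\mu\ell\le2|I|$ steps. Since $J_b\le4|I_b|$, the RMS of $z-z^\circ$ on $I$ is at most $\sqrt8<3$. In particular, the RMS condition holds.

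The first and last blocks are single points. At each time, some weight is positive, because $\Gamma^{-1}\sum_gw_g(t)^2=K(0)>0$. Hence \eqref{eq:plan1} gives $z_0,z_{N-1}\in\cZ$. For the other times, by convexity it suffices to prove the claimed bound for $\bar z^\ell_t$ whenever $\chi_\ell(t)>0$.

Fix such $\ell$ and $t$, and let $I=\{t':|t'-t|<H\}$. Then $I\subseteq\cD_\ell$ and $\tau\ell\le|I|\le2H$. Write $T_H(t'-t)=T^-(t')+T^+(t')$, where $T^-$ is the minimum of the left side over the block containing $t'$. The remainder $T^+$ is supported in $I$, and $0\le T^+\le5\mu\ell/H\le5\mu/\tau$.

By Lemma~\ref{lem:kernel}, the function $t'\mapsto T^-(t')K(t'-t)$ is a nonnegative combination of the functions $\one_{I_b}w_g$. Choose any $z^*\in\cZ$. By \eqref{eq:plan1} and convexity:
\[
\frac1{m_\ell}\sum_{t'}K(t'-t)\big(T^-(t')z_{t'}+T^+(t')z^*\big)\in\cZ.
\]
The mean of $\norm{z_{t'}-z^*}$ on $I$ is at most $3+1$. The distance between this point and $\bar z^\ell_t$ is therefore at most:
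\[
\frac1{m_\ell}\sum_{t'\in I}T^+(t')\norm{z_{t'}-z^*}\le\frac{\Gamma^2}H\cdot\frac{5\mu}\tau\cdot8H=\frac{40\mu\Gamma^2}\tau.
\]
This proves the proposition. \qed

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:poly}}

Given a trajectory whose signal lies in $\cZ$, set $\bar x_b=x_{t_b}$ and $\zeta_{b,g}=\sum_{t\in I_b}w_g(t)z_t$. Convexity gives \eqref{eq:plan1}. The value $J_b$ is at most the cost of the trajectory on $I_b$, which is at most $|I_b|$ by Assumption~\ref{ass}. This proves i) for every $M$.

By Lemmas~\ref{lem:periodic} and~\ref{lem:kernel}, there is an absolute constant $c_1$ such that:
\begin{equation}\label{eq:etabound}
\eta\le c_1\sqrt{n^3Q\tau}+c_1\sqrt r\,\min\Big\{1,\frac r{\sqrt{M+1}}\Big\}.
\end{equation}
Choose $c_2$ so large that, under \eqref{eq:parameters}, both terms in \eqref{eq:etabound} and $\tau$ itself are at most $\eps/48$. For a feasible plan, Proposition~\ref{prop} gives $\bar z_t\in\cZ+(\eps/2)\cB$. Lemma~\ref{lem:tracking} shows that $\hat z$ is the signal of a trajectory from $\bar x_0$ to $\bar x_s$, with $\norm{\hat z_t-\bar z_t}\le\eps/4$. By \eqref{eq:costbound}, its cost is at most $(1+\eps/3)^2\le1+\eps$ times the planned cost. The nominal signal is affine in the plan, and so is $\hat z$. This proves ii).

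There are $s(\Gamma+1)$ constraints and $(s+1)n+s\Gamma q$ variables, where $s=O(\Gamma^2n^3Q\eps^{-3}\log N)$. Since $\Gamma^3\le(2+r/\eps)^{cr}$, the size bounds in iii) follow. Appendix~\ref{app:computation} gives the construction.

For $M=0$ we have $\Gamma=1$, and \eqref{eq:etabound} gives $\eta\le\eps/48+c_1\sqrt r$. The same argument places $\hat z_t$ within $\eps+6c_1\sqrt r$ of $\cZ$. Finally, if $\delta\cB\subseteq\cZ$, then $\cZ+a\cB\subseteq(1+a/\delta)\cZ$ for $a\ge0$, and $\cR_N$ commutes with scaling. This proves Theorem~\ref{thm:poly}. \qed

\subsection{Proof of Corollary~\ref{cor:inv}}

Let $u=Fx$ be the LQR feedback and $P\succ0$ its cost matrix. With $A_F=A+BF$ and $C_Fx=(Cx,Fx)$, we have:
\[
P=A_F\tr PA_F+C_F\tr C_F,\qquad B\tr PA_F+F=0.
\]
In the norm $\norm x_P=(x\tr Px)^{1/2}$, the matrix $A_F$ is a contraction and $\norm{C_Fx}\le\norm x_P$. Put $L=\sum_{t\ge0}\norm{A_F^t}_P$.

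In a Schur basis that is orthonormal for $P$, the matrix $A_F$ is the sum of a diagonal matrix of norm at most $1-1/\Theta$ and a strictly triangular matrix of norm at most $2$. Products with $n$ strictly triangular factors vanish, so $\norm{A_F^t}_P\le(2t)^ne^{-(t-n)/\Theta}$ for $t\ge n$. This is at most $1/2$ for some $t_0=O(n\Theta\log(2n\Theta))$, and hence $L\le2t_0$. Take $N=\lceil3L^2/\eps\rceil$ and define:
\[
\bar{\mathcal X}=\Big\{x_0:\ \tfrac12(x_0,x_N)\in\cP\big(\tfrac12(\cZ+\eps\cB)\big)\text{ for some }x_N\text{ with }\norm{x_N}_P\le\eps\Big\}.
\]
If $x_0\in\bar{\mathcal X}$, then \eqref{eq:sandwich} gives $(x_0,x_N)\in\cR_N(\cZ+3\eps\cB)$. From time $N$ on, the LQR keeps $\norm{z_t}\le\eps$. Since $0\in\cZ$, we obtain $x_0\in\cV(\cZ+3\eps\cB)$.

Conversely, consider an infinite trajectory whose signal lies in $\cZ$. Its states are bounded by observability. For any $\xi$, the Riccati identities give:
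\[
\xi\tr Px_t-(A_F\xi)\tr Px_{t+1}=(C_F\xi)\tr z_t.
\]
Telescoping yields $\xi\tr Px_a=\sum_{t\ge0}(C_FA_F^t\xi)\tr z_{a+t}\le L\norm\xi_P$, so $\norm{x_a}_P\le L$ for all $a$. For each $a\in[0,N)$, follow this trajectory until time $a$ and then switch to the LQR. The average of these $N$ trajectories starts at $x_0$ and has signal:
\[
\frac{N-1-t}N\,z_t+\frac1N\sum_{a=0}^tC_FA_F^{t-a}x_a\in\cZ+\frac{L^2}N\,\cB,\qquad t\in[0,N).
\]
Its final state $N^{-1}\sum_{a<N}A_F^{N-a}x_a$ has $P$-norm at most $L^2/N\le\eps$. By \eqref{eq:sandwich}, $x_0\in\bar{\mathcal X}$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $\cC$ be the convex hull of the vectors $(\sigma_{j_1}\sigma_{j_2}\sigma_{j_3})_{j_1<j_2<j_3}$ with $\sigma\in\{-1,1\}^k$. We identify a homogeneous multilinear cubic $f$ with its coefficient vector, and we set $\norm f_*=\max_\sigma f(\sigma)$. Since $f$ is odd and multilinear, $\norm f_*$ is also the maximum of $|f|$ on $[-1,1]^k$. The unit ball of this norm is the polar $\cC^\circ$.

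An instance of MAX-3XOR is a list of equations $\sigma_{j_1}\sigma_{j_2}\sigma_{j_3}=\pm1$. The fraction satisfied by $\sigma$ is $(1+f(\sigma))/2$, for a cubic $f$ whose coefficients have absolute sum at most one. A polytope $\cC'\supseteq\cC$ gives the relaxed value $\max_{v\in\cC'}(1+f\tr v)/2$. Its \emph{gap} is the supremum over instances of the ratio of this value to the optimum. We use two published results:
\begin{enumerate}[label=(\alph*)]
\item For every $\gamma<2$, there is $\delta'>0$ such that, for infinitely many $k$, every such polytope with gap at most $\gamma$ has extension complexity at least $2^{k^{\delta'}}$ \cite{kmr}.
\item The extension complexity of a polytope is the nonnegative rank of its slack matrix \cite{yannakakis}. In particular, a polytope with the origin in its interior has the same extension complexity as its polar.
\end{enumerate}

Each product $\cos(t\theta_{j_1})\cos(t\theta_{j_2})\cos(t\theta_{j_3})$ contains only the frequencies of $A$. By observability, there is a linear map $f\mapsto x_0(f)$ with:
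\[
CA^tx_0(f)=\tfrac12\rho^tf(\cos t\theta_1,\dots,\cos t\theta_k).
\]
We claim that:
\begin{equation}\label{eq:encode}
\tfrac18\norm f_*\le\max_{0\le t<N}|CA^tx_0(f)|\le\tfrac12\norm f_*.
\end{equation}
The upper bound is immediate. For the lower bound, fix a maximizer $\sigma$ of $f$. Modulo $2\pi$, the angle $t\theta_j$ depends only on the lowest $j$ digits of $t$ in base $R$, and the $j$-th digit moves it in steps of $2\pi/R$. Choosing the digits successively, we find $t<N$ with $|\cos t\theta_j-\sigma_j|\le\pi^2/(2R^2)$ for all $j$. Each coefficient of $f$ is the mean of $f$ times a monomial over $\{-1,1\}^k$, so its modulus is at most $\norm f_*$. The value of $f$ therefore changes by at most $15\binom k3R^{-2}\norm f_*\le\norm f_*/2$. Since $\rho^t\ge1/2$, the claim follows.

Let $\cP$ be as in the theorem, and set $\cK=\{f:(x_0(f),x_N)\in\cP\text{ for some }x_N\}$. This polyhedron has extension complexity at most that of $\cP$. If $\norm f_*\le1$, the zero input is feasible by \eqref{eq:encode}, so $f\in\cK$. If $f\in\cK$, some trajectory from $x_0(f)$ has $|y_t|,|u_t|\le1/2+\eps$. Its forced response is at most $1/2$ by \eqref{eq:weak}, so \eqref{eq:encode} gives $\norm f_*\le\alpha:=8(1+\eps)$. Thus $\cC^\circ\subseteq\cK\subseteq\alpha\cC^\circ$, and taking polars gives $\cC\subseteq\alpha\cK^\circ\subseteq\alpha\cC$.

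Let $\cC'$ be the intersection of $\alpha\cK^\circ$ with the cube $[-1,1]^{\binom k3}$. It contains $\cC$, and its gap is at most:
\[
\sup_{a\ge0}\frac{1+\min\{1,\alpha a\}}{1+a}=\frac{2\alpha}{\alpha+1}<2.
\]
By (a) and (b), the extension complexity of $\cP$ is at least $2^{k^{\delta'}}-2\binom k3$ for infinitely many $k$. Since $n\le2k^3$, the theorem holds with $\delta=\delta'/4$. \qed

\section{Computation of the Planning Constraints by Doubling}\label{app:computation}

We adapt the doubling method for Riccati equations \cite{anderson}. We count exact arithmetic operations, comparisons, and evaluations of sines and cosines.

Because every $v_k$ with $|k|\le M$ is nonzero, the functions $\theta\mapsto\prod_j\cos^{2M}((\theta_j-g_j)/2)$, $g\in\cG$, form a basis of the real trigonometric polynomials of degree at most $M$ in each variable. This space is invariant under translation. The vector $w(t)=(w_g(t))_{g\in\cG}$ therefore satisfies $w(t+1)=\Omega w(t)$ for an invertible real matrix $\Omega$, which is obtained by a discrete Fourier transform.

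Let $J^{(k)}(x,x',X)$ be the minimum cost of a trajectory on $[0,k)$ from $x$ to $x'$ with $\sum_tw(t)z_t\tr=X$. The function $J^{(1)}$ comes directly from the dynamics, and splitting a trajectory gives:
\begin{equation}\label{eq:doubling}
J^{(k+k')}(x,x'',X)=\min_{x',X'}\Big\{J^{(k)}(x,x',X-\Omega^kX')+J^{(k')}(x',x'',X')\Big\}.
\end{equation}
Each function is stored as a system of linear equations together with a convex quadratic. The minimization in \eqref{eq:doubling} preserves this form and takes $O((n+q\Gamma)^3)$ operations by Gaussian elimination. If $X_b$ is the matrix with rows $\zeta_{b,g}\tr$, then:
\[
J_b=J^{(|I_b|)}(\bar x_b,\bar x_{b+1},\Omega^{-t_b}X_b).
\]
Following the binary expansion of $|I_b|$, we obtain $J_b$ in $O(\log N)$ applications of \eqref{eq:doubling}. The powers of $\Omega$ and the geometric sums $W_{b,g}$ are computed by doubling as well. The total is $O(s(n+q\Gamma)^3\log N)$ operations, which completes the proof of Theorem~\ref{thm:main}, iii).

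Online, the lower layer recovers the nominal trajectory by substituting the affine minimizers of \eqref{eq:doubling}, using $O(N)$ matrix--vector products. It then evaluates \eqref{eq:reference}--\eqref{eq:controller}, which consist of convolutions and pointwise products. It solves no problem with inequality constraints.

\end{document}
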